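# The exact convergence threshold for asynchronous iteration with biased random delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study asynchronous iteration for $(I-B)x=d$ when the component to be updated is drawn independently of the past and of the data read. Given the past, each delay has a distribution bounded by $\kappa$ times a reference distribution. The delays may otherwise depend on each other and on the past in any way. For irreducible $B$ we show that convergence is governed by

$$\rho_\kappa(B)=\inf_{r\ge2}\ \kappa^{1/r}\inf_D\|DBD^{-1}\|_r,$$

where $D$ ranges over positive diagonal matrices. If $\rho_\kappa(B)<1$, the iteration converges almost surely and in mean square for every reference distribution of finite mean. If $\rho_\kappa(B)>1$, the expected norm of the error can grow exponentially for every sufficiently wide uniform or geometric reference distribution. For uniform updates and time-dependent reference distributions with sublinear delays, the same number gives the threshold for almost sure convergence. When $\kappa=1$, irreducibility is not needed and the criterion is Strikwerda's weighting condition. When $\kappa$ is at least the order of $B$, it is the condition of Chazan and Miranker. The boundary case $\rho_\kappa(B)=1$ is not decided.

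*AMS classification:* 65F10; 15A60

*Keywords:* Asynchronous iteration; Random delays; Diagonal scaling

## 1. Introduction

Chazan and Miranker [3] proved that asynchronous iteration for $(I-B)x=d$ converges for all admissible orders of updating and all bounded delays exactly when

$$\rho(|B|)<1. \tag{1.1}$$

Their divergent sequences are carefully timed, and Strikwerda [11] asked what becomes of (1.1) when the timing is random. For a shared memory model with random updates and delays of finite mean, he showed that it suffices to have the weaker *weighting condition*

$$B^{\mathrm T}DB<D\quad\text{for some positive diagonal }D. \tag{1.2}$$

He also treated a distributed memory model, and he left open the problem of finding conditions that are both necessary and sufficient.

The deterministic theory is surveyed in [5]. Among later probabilistic results, Avron, Druinsky and Gupta [1] and Carson and Ma [2] obtain rates for positive definite systems under restrictions relating the delay bound to the relaxation parameter. Hannah and Yin [7] treat unbounded delays, and Wu et al. [12] analyze a coordinate method that uses no information about the delays. These results are sufficient conditions. They do not determine how much randomness is needed to escape (1.1), or exactly which matrices are gained.

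In this paper we answer both questions in a model with one parameter $\kappa\ge1$. An adversary who knows the past may couple the delays in any way, but may not make any value of a single delay more than $\kappa$ times as likely as it is under a reference distribution. Both of Strikwerda's models have $\kappa=1$. Put

$$\sigma_r(B)=\inf_D\|DBD^{-1}\|_r,\qquad \rho_\kappa(B)=\inf_{2\le r<\infty}\kappa^{1/r}\sigma_r(B), \tag{1.3}$$

where $\|\cdot\|_r$ is the operator norm on real $\ell^r$. We prove convergence when $\rho_\kappa(B)<1$ and the reference distribution has finite mean. When $\rho_\kappa(B)>1$, and either $B$ is irreducible or $\kappa=1$, we construct divergent iterations with widely spread delays.

The condition $\rho_1(B)<1$ is (1.2). So, apart from the boundary case, the weighting condition is exact when the distribution of each delay is controlled but the dependence between delays is not. As $\kappa$ increases, the criterion passes through the scaled $\ell^r$ norms and reaches (1.1) at a finite value of $\kappa$.

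The sufficiency proof extends Strikwerda's estimate from squares to $r$th powers. The main work is the converse. Its nearest relatives are theorems of robust control [9,13], in which a scaled $\ell^r$ norm is exact for time-varying perturbations bounded in that same norm. In our problem no norm is prescribed, and the adversary can only choose among stored numbers. The bound on conditional probabilities is borrowed from smoothed analysis [6].

Section 2 describes the model and Section 3 proves convergence. Section 4 expresses $\rho_\kappa(B)$ as a supremum of spectral radii, and Section 5 turns this into a rule for choosing delays. Sections 6 and 7 prove divergence in the mean and along sample paths. We then compare the criteria and give some conclusions.

## 2. A model with biased delays

Let $B=(b_{\ell m})$ be a real $N$ by $N$ matrix with $I-B$ non-singular. We take $d=0$, so that the iterate $x^\nu$ is the error, and put $x^\nu=x^0$ for $\nu<0$. The maximum norm is written $\|\cdot\|$, and $t_+=\max(t,0)$.

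At step $\nu\ge0$, a vector of delays $Q^\nu=(q_1^\nu,\dots,q_N^\nu)$ and an index $\ell_\nu$ are chosen. Then

$$y^\nu_m=x_m^{\nu-q_m^\nu},\qquad 
x_\ell^{\nu+1}=\begin{cases}(By^\nu)_\ell,&\ell=\ell_\nu,\\ x_\ell^\nu,&\ell\ne\ell_\nu.\end{cases} \tag{2.1}$$

The random sequence $(Q^\nu,\ell_\nu)$ is the *schedule*, and $\mathcal F_\nu$ denotes its history before step $\nu$. Fix positive probabilities $p_1,\dots,p_N$ and a reference distribution $(s_q)_{q\ge0}$.

**Definition 2.1.** A schedule is *$\kappa$-biased* if, for all $\nu,m,q,\ell$,

$$\operatorname{Prob}(q_m^\nu=q\mid\mathcal F_\nu)\le\kappa s_q, \tag{2.2}$$

$$\operatorname{Prob}(\ell_\nu=\ell\mid\mathcal F_\nu,Q^\nu)=p_\ell. \tag{2.3}$$

As in [3], a schedule may depend on $B$ and $x^0$. Condition (2.3) says that the index is drawn afresh once the delays are fixed.

For $\kappa=1$, equality holds in (2.2). For each $m$, the pairs $(\ell_\nu,q_m^\nu)$ are then independent with distribution $p\times s$, and only the coupling of the $N$ delays is free. The shared memory model of [11] makes these delays equal, and the distributed memory model makes them independent.

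At the other extreme, if $s$ is uniform on $\{0,\dots,T-1\}$ and $\kappa\ge T$, all delays less than $T$ are allowed without restriction. Intermediate values arise, for example, when the machine imposes arbitrary delays of at most $\tau$ and the program adds a fresh lag that is uniform on $\{0,\dots,T-1\}$. Then (2.2) holds with $s$ uniform on $\{0,\dots,T+\tau-1\}$ and $\kappa=1+\tau/T$.

We use the standard identity $\sigma_\infty(B)=\rho(|B|)$. Since $\sigma_r\le N^{1/r}\sigma_\infty$, letting $r\to\infty$ in (1.3) gives

$$\rho_\kappa(B)\le\rho(|B|). \tag{2.4}$$

## 3. Convergence of the error

**Theorem 3.1.** *Suppose that $\rho_\kappa(B)<1$. There are $r\ge2$ and $C,\gamma>0$, depending only on $B,p,\kappa$, with the following properties. If $\bar q=\sum_q qs_q$ is finite, every $\kappa$-biased schedule satisfies*

$$\sum_{\nu\ge0}E\|x^\nu\|^r\le C(1+\bar q)\|x^0\|^r,$$

*and hence $x^\nu\to0$ almost surely and in mean square. If $s_q=0$ for $q\ge T$, where $T\ge1$, then*

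$$\sum_{\nu\ge0}e^{\gamma\nu/T}E\|x^\nu\|^r\le CT\|x^0\|^r.$$

**Proof.** Choose $r\ge2$, positive weights $d_m$ and $\theta<1$ such that $U(y)=\sum_m d_m|y_m|^r$ satisfies $\kappa U(By)\le\theta U(y)$ for all $y$. Put

$$u_\nu=EU(x^\nu),\qquad v_\nu=E\sum_m\frac{d_m}{p_m}|x_m^\nu|^r .$$

These are finite, because each $x^\nu$ is bounded. Every term of $U(y^\nu)$ involves only one delay. Hence (2.3) and (2.2) give

$$v_{\nu+1}=v_\nu-u_\nu+EU(By^\nu)\le v_\nu-u_\nu+\theta\sum_qs_qu_{\nu-q}. \tag{3.1}$$

Multiply by $z^\nu$, where $z\ge1$, and sum over $0\le\nu\le n$. Using $v_\nu\le u_\nu/p_{\min}$, we obtain

$$\Big(1-\theta\sum_qs_qz^q-\frac{z-1}{p_{\min}}\Big)\sum_{\nu=0}^nz^\nu u_\nu\le v_0+u_0\sum_qqs_qz^q .$$

Take $z=1$ for the first estimate, and $z=e^{\gamma/T}$ with $\gamma$ small for the second. The first estimate shows that $\sum_\nu\|x^\nu\|^r$ is finite almost surely. □

## 4. A spectral formula for the threshold

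We begin with a known inequality; see Hayat, Li and Zhou [8]. A short proof is included.

**Lemma 4.1.** *For $1\le r<\infty$ we have $\sigma_2(B)\le\sigma_r(B)$. Hence $\rho_1(B)=\sigma_2(B)$, and $\rho_\kappa(B)\le\kappa^{1/r}\sigma_r(B)$ for all $r\ge1$.*

**Proof.** Let $\theta=\sigma_2(B)$. As $X$ ranges over positive semidefinite matrices of trace one, the diagonals of $BXB^{\mathrm T}-\theta^2X$ form a compact convex set. If this set missed the non-negative orthant, strict separation would give a positive diagonal $D$ with $B^{\mathrm T}DB<\theta^2D$. This contradicts the definition of $\theta$.

So one of these diagonals is non-negative. A centered Gaussian vector $g$ with the corresponding covariance $X$ satisfies $E|(Bg)_m|^r\ge\theta^rE|g_m|^r$ for all $m$. Thus $E\|DBg\|_r^r\ge\theta^rE\|Dg\|_r^r$ for every $D$. □

The next lemma is the central step. It shows that power functions are the only obstruction to a family of convex inequalities. The averaging in the proof is a form of the Pólya peak argument [4].

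**Lemma 4.2.** *Let $A$ be irreducible with $\rho_\kappa(A)>1$. There is a random vector $\xi$ with finitely many values, distributed as $-\xi$, such that no $(A\xi)_m$ vanishes identically and*

$$E(|\xi_m|-a)_+\le\kappa E(|(A\xi)_m|-a)_+\qquad\text{for all }m\text{ and all }a\ge0. \tag{4.1}$$

**Proof.** By (2.4), $\rho=\rho(|A|)>1$. The assertion is invariant under positive diagonal similarity. By the Perron–Frobenius theorem we may therefore assume that every row of $|A|$ has sum $\rho$.

For $\|x\|\le1$, define a continuous function on $\{1,\dots,N\}\times[0,1]$ by

$$g_x(m,a)=\kappa(|(Ax)_m|-a)_+-(|x_m|-a)_+ .$$

Suppose that a finite convex combination of the $g_x$ is strictly positive. Its coefficients, together with a random sign, define $\xi$. Strict positivity shows that $(A\xi)_m\not\equiv0$, and (4.1) is trivial for $a>1$.

We show that the alternative is impossible. If there is no such combination, separate the convex hull of the $g_x$ from the open cone of strictly positive functions. This gives a probability measure $\Pi$ with $\int g_x\,d\Pi\le0$ for all $\|x\|\le1$. Set

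$$V_m(t)=\int(|t|-a)_+\,\Pi(\{m\}\times da),\qquad\Phi=\sum_mV_m .$$

Then

$$\kappa\sum_mV_m((Ax)_m)\le\sum_mV_m(x_m)\qquad\text{for }\|x\|\le1. \tag{4.2}$$

We have $\Phi(t)\le|t|$ and $\Phi(\rho)\ge\rho-1$. For $0\le t\le1$, take $x_m=\pm t$ with the signs of row $\ell$ of $A$. Then (4.2) gives $V_\ell(\rho t)\le\Phi(t)$, so $\Phi(\rho t)\le N\Phi(t)$. Consequently $\Phi(\rho^{-n})\ge(\rho-1)N^{-n-1}$, and

$$r=\liminf_{u\to\infty}\frac{-\log\Phi(e^{-u})}{u}$$

satisfies $1\le r<\infty$.

For $0<\varepsilon<1$, choose $u_\varepsilon\ge\varepsilon^{-2}$ with $\Phi(e^{-u_\varepsilon})\ge e^{-(r+\varepsilon/2)u_\varepsilon}$. Put

$$w(u)=e^{ru-\varepsilon|u-u_\varepsilon|},\qquad W=\int_0^\infty\Phi(e^{-u})w(u)\,du .$$

The integral is finite by the definition of $r$. Integration over $[u_\varepsilon-1,u_\varepsilon]$ shows that $W\ge e^{-r-1}e^{-\varepsilon u_\varepsilon/2}$. A fixed interval $[0,h]$ contributes only $O(e^{-\varepsilon u_\varepsilon})$, which is $o(W)$ as $\varepsilon\to0$.

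Pass to a sequence $\varepsilon\to0$ along which the limits

$$d_m=\lim\frac1W\int_0^\infty V_m(e^{-u})w(u)\,du$$

exist. They are non-negative and have sum one. Let $|t|=e^{-h}\le1$. The ratio $w(u-h)/w(u)$ lies between $e^{-(r+\varepsilon)h}$ and $e^{-(r-\varepsilon)h}$, so

$$\frac1W\int_0^\infty V_m(e^{-u}t)w(u)\,du=\frac1W\int_h^\infty V_m(e^{-u})w(u-h)\,du\longrightarrow d_m|t|^r .$$

Apply (4.2) to $e^{-u}x$, where $\|x\|\le1/\rho$, and integrate against $w/W$. In the limit,

$$\kappa\sum_md_m|(Ax)_m|^r\le\sum_md_m|x_m|^r .$$

By homogeneity this holds for all $x$. Taking $x$ to be a coordinate vector shows that $d_m=0$ and $a_{\ell m}\ne0$ imply $d_\ell=0$. Since $A$ is irreducible, all $d_m$ are positive. Thus $\kappa^{1/r}\sigma_r(A)\le1$, and Lemma 4.1 gives $\rho_\kappa(A)\le1$, a contradiction. □

We also need a finite variant of Strassen's martingale coupling theorem [10].

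**Lemma 4.3.** *Let $\mu$ and $w$ be finite positive probability vectors, and let $y_j,z_k$ be real. Suppose that*

$$\sum_j\mu_jV(y_j)\le\kappa\sum_kw_kV(z_k)$$

*for every non-negative, convex, piecewise linear $V$. Then there is a row stochastic matrix $K$ with $\mu K\le\kappa w$ and $Kz=y$.*

**Proof.** If there is no such $K$, Farkas' lemma gives real $\alpha_j,\beta_j$ and $\gamma_k\ge0$ with

$$\alpha_j+\beta_jz_k\le\gamma_k\quad\text{for all }j,k,\qquad\sum_j\mu_j(\alpha_j+\beta_jy_j)>\kappa\sum_kw_k\gamma_k .$$

The function $V(t)=\max_j(\alpha_j+\beta_jt)_+$ then violates the hypothesis. □

**Definition 4.1.** Let $\mathcal I\subseteq\{1,\dots,N\}$ be non-empty. A *scheme* on $\mathcal I$ with *gain* $\lambda$ consists of a positive probability vector $\mu$ on a finite set of *labels* and, for each $m\in\mathcal I$, a stochastic matrix $K_m$ and a non-zero vector $\eta_m=(\eta_m^j)$ indexed by the labels. They must satisfy

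$$\sum_j\mu_j\eta_m^j=0,\qquad\mu K_m\le\kappa\mu,\qquad\sum_{m\in\mathcal I}b_{\ell m}K_m\eta_m=\lambda\eta_\ell\quad(\ell\in\mathcal I). \tag{4.3}$$

**Theorem 4.4.** *If $B$ is irreducible and $0<\lambda<\rho_\kappa(B)$, there is a scheme on $\{1,\dots,N\}$ with gain $\lambda$. Moreover,*

$$\rho_\kappa(B)=\sup\ \rho\big([\,b_{\ell m}K_m\,]_{\ell,m=1}^N\big),$$

*where the supremum is over finite positive probability vectors $\mu$ and stochastic matrices with $\mu K_m\le\kappa\mu$.*

**Proof.** Apply Lemma 4.2 to $A=B/\lambda$. Let $\xi$ take the value $\xi^j$ with probability $\mu_j$, and put $\eta_m^j=(A\xi^j)_m$.

Let $V$ be as in Lemma 4.3. Its even part is a non-negative combination of the constant $1$ and functions $(|t|-a)_+$ with $a\ge0$. By symmetry and (4.1), $EV(\xi_m)\le\kappa EV((A\xi)_m)$. Lemma 4.3 gives $K_m$ with $\mu K_m\le\kappa\mu$ and $(K_m\eta_m)_j=\xi^j_m$. This proves (4.3), and $\lambda$ is an eigenvalue of the block matrix.

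Conversely, Jensen's inequality gives $\sum_j\mu_j|(K_mz)_j|^r\le\kappa\sum_j\mu_j|z_j|^r$. So in the norm $(\sum_j\mu_j\|Dz^j\|_r^r)^{1/r}$ the block matrix has norm at most $\kappa^{1/r}\|DBD^{-1}\|_r$. □

For reducible $B$, the number $\sigma_2(B)$ is the maximum of $\sigma_2$ over the diagonal blocks of the Frobenius normal form, because scaling makes the other blocks arbitrarily small. When $\kappa=1$ we can apply Theorem 4.4 to a maximizing block. Thus, if $B$ is irreducible or $\kappa=1$, there is one set $\mathcal I$ that carries schemes of every gain $\lambda\in(0,\rho_\kappa(B))$.

## 5. Choosing the delays

The stored values will not have exactly the distribution that a scheme prescribes. We show that it is enough for them to be sufficiently dispersed.

Fix a scheme. For $m\in\mathcal I$ and a set $S$ of labels, put

$$\beta=\sum_{j\in S}\mu_j,\qquad h=\sum_{j\in S}\mu_j\eta_m^j,\qquad\phi_\beta(t)=t_+-\beta t .$$

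Call $(m,S)$ a *test* if $h>0$. In that case $0<\beta<1$. Every $m\in\mathcal I$ occurs in some test. Let $\zeta>0$ be the minimum of $h$, $\beta$ and $1-\beta$ over all tests. For a test, $\phi_\beta$ is 1-Lipschitz and

$$\zeta|t|\le\phi_\beta(t)\le|t|. \tag{5.1}$$

**Definition 5.1.** A random vector $Z$ with finitely many values has *spread $c$* if $E\phi_\beta(Z_m-t)\ge ch$ for every test and every real $t$.

**Lemma 5.1.** *Let $c>0$.*

*(1) If $Z$ has spread $c$, then $E|Z_m-t|\ge\zeta c$ for all $m\in\mathcal I$ and all $t$. If $E|Z_m-t|\ge c$ for all such $m$ and $t$, then $Z$ has spread $\zeta c$.*

*(2) Suppose that a label $j$ has distribution $\mu$ and that $E(Z_m\mid j)=a_m+c\eta_m^j$ for $m\in\mathcal I$, with constants $a_m$. Then $Z$ has spread $c$.*

*(3) If $Z$ has spread $c$, there are distributions $\pi_m(j,\cdot)$, for $1\le m\le N$, such that*

$$\sum_j\mu_j\pi_m(j,z)\le\kappa\operatorname{Prob}(Z_m=z), \tag{5.2}$$

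*and such that any vector $y$ with marginals $\pi_m(j,\cdot)$ satisfies*

$$E(By)_\ell=(B\,EZ)_\ell+\lambda c\,\eta_\ell^j\qquad(\ell\in\mathcal I). \tag{5.3}$$

**Proof.** Part (1) follows from (5.1). For (2), take expectations in $\phi_\beta(Z_m-t)\ge(1_S(j)-\beta)(Z_m-t)$.

For (3), fix $m\in\mathcal I$ and $t$, and let $S=\{j:c\eta_m^j>t\}$. Then

$$\sum_j\mu_j(c\eta_m^j-t)_+=ch-\beta t\le E\phi_\beta(Z_m-EZ_m-t)-\beta t=E(Z_m-EZ_m-t)_+ .$$

The inequality is the hypothesis if $h>0$, and it follows from $\phi_\beta\ge0$ otherwise. Both $c\eta_m^j$ and $Z_m-EZ_m$ have mean zero, so the comparison extends to all convex piecewise linear functions.

Lemma 4.3 with $\kappa=1$ now gives a stochastic matrix $P_m$ such that $\mu P_m$ is the distribution of $Z_m$ and row $j$ has mean $EZ_m+c\eta_m^j$. Put $\pi_m=K_mP_m$. For $m\notin\mathcal I$, let $\pi_m(j,\cdot)$ be the distribution of $Z_m$. Then (5.2) and (5.3) follow from (4.3). □

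We use part (3) through the following *reading rule*. Suppose that a number $z_{m,q}$, determined by the past, is attached to each component $m$ and delay $q$. Let $Z_m=z_{m,q}$ with probability $s_q$, and suppose that $Z$ has spread $c$. Draw a fresh label $j$ from $\mu$. For each $m$, draw a value $z$ from $\pi_m(j,\cdot)$, and then draw $q_m$ from $s$ conditioned on $z_{m,q}=z$.

By (5.2), this rule satisfies (2.2). By (5.3) and part (2), applying $B$ to the values drawn gives a vector of spread $\lambda c$.

## 6. Divergence in the mean

A *profile* is a Lipschitz distribution function $F$ on $[0,\infty)$, with $F(0)=0$, that is strictly increasing wherever $F<1$. For $T>0$ it defines the reference distribution

$$s_q=F((q+1)/T)-F(q/T). \tag{6.1}$$

The choice $F(t)=\min(t,1)$ gives bounded uniform delays for integer $T$. The choice $F(t)=1-e^{-t}$ gives geometric delays.

**Theorem 6.1.** *Suppose that $\rho_\kappa(B)>1$, and that $B$ is irreducible or $\kappa=1$. Fix $p$, a profile $F$, and a vector $x^0$ for which $(I-B)x^0$ has no zero component. There are $C,\gamma>0$ such that, for every sufficiently large $T$, some $\kappa$-biased schedule with reference distribution (6.1) satisfies*

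$$E\|x^\nu-v\|\ge Ce^{\gamma\nu/T}\qquad\text{for all }\nu\ge T\text{ and all }v\in\mathbb R^N .$$

*In particular, the expected norm and the variance of the error grow exponentially.*

**Proof.** Fix a scheme with gain $\lambda>1$, and let $e_0=\min_m|((I-B)x^0)_m|$. Choose successively $\varepsilon>0$, $\omega>0$ and $\alpha\in(0,\frac14)$ so that

$$\Lambda=(1-2\varepsilon)\lambda>1,\qquad1-\varepsilon<F(\omega)<F(\omega+4\alpha)<1,\qquad\|B\|F(2\alpha)\le\frac{e_0}{4\|(I-B)x^0\|}.$$

Fix $\delta\in(0,1)$ with $(1-\delta)^2\Lambda>1$.

For $n\ge0$, put $t_n=\lceil2\alpha T\rceil+n\lceil(\omega+\alpha)T\rceil$. *Block $n$* consists of the steps $t_n\le\nu<t_{n+1}$, and block $-1$ consists of the steps before $t_0$.

Let $L=\lceil\sqrt T\rceil$. Call a block *regular* if any $L$ consecutive steps within it update every component. These events are independent. For large $T$ each has probability at least $1-\delta$, by a union bound.

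*Construction of the schedule.* Draw independent indices $\ell_\nu$ from $p$ and labels $j_\nu$ from $\mu$, and let $\mathcal G$ be the $\sigma$-field that they generate. Put $c_\nu=c\Lambda^n$ in block $n\ge0$, where $c>0$ will be chosen below.

We define auxiliary vectors $X^\nu$, starting with $X^\nu=x^0$ for $\nu\le0$. Given $X^t$ for $t\le\nu$, let $Z^\nu$ equal $X^{\nu-q}$ with probability $s_q$, and let $\bar X^\nu=\sum_qs_qX^{\nu-q}$ be its mean. Call step $\nu$ *active* if $\nu\ge t_0$ and $Z^\nu$ has spread $c_\nu$.

At an active step, choose the delays by the reading rule with label $j_\nu$. At other steps, draw them from $s$. In both cases let $\pi_m^\nu(q)$ be the resulting distribution of $q_m^\nu$ for the label $j_\nu$, and set

$$X_{\ell_\nu}^{\nu+1}=\sum_mb_{\ell_\nu m}\sum_q\pi_m^\nu(q)X_m^{\nu-q},$$

leaving the other components unchanged.

This schedule is $\kappa$-biased, and $X^\nu$ depends only on the indices and labels before step $\nu$. Given $\mathcal G$, the delay vectors at different steps are independent. Induction therefore gives

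$$X^\nu=E(x^\nu\mid\mathcal G). \tag{6.2}$$

Write $a_\nu=(B\bar X^\nu)_{\ell_\nu}$. By (5.3), an active step with $\ell_\nu=m\in\mathcal I$ produces

$$X_m^{\nu+1}=a_\nu+\lambda c_\nu\eta_m^{j_\nu}. \tag{6.3}$$

*The first block.* Let $M=\max_{t\le t_0}\|X^t-x^0\|$. For $\nu<t_0$ we have $\|\bar X^\nu-x^0\|\le F(2\alpha)M$. Hence $M\le\|(I-B)x^0\|+M/4$, and every value written to $X_m$ in block $-1$ is within $e_0/2$ of $(Bx^0)_m$. If that block is regular, then

$$|X_m^t-x_m^0|\ge e_0/2\qquad\text{for all }m\text{ and }L\le t\le t_0 .$$

Let $\nu$ be in block $0$, with $T$ large. In $Z^\nu$, the times $t\le0$ have total weight at least $1-F(\omega+4\alpha)$. The times $L\le t\le t_0$ have total weight at least

$$\min_{0\le u\le\omega+\alpha}\big(F(u+\alpha)-F(u)\big).$$

Both bounds are positive and independent of $T$. So the mean distance of $Z_m^\nu$ from any constant is bounded below. By Lemma 5.1(1), we can choose $c>0$, independent of $T$, so that all steps of block $0$ are active whenever block $-1$ is regular.

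*Periodic test functions.* We have no useful bound on the shifts $a_\nu$ in (6.3), so we replace $\phi_\beta$ by a bounded periodic function. Fix a test $(m,S)$, and let $H=\Lambda\max_j|\eta_m^j|$, so that $H\ge h$. Choose $R$ with $\phi_\beta\ge3H$ outside $(-R,R)$. Let $\psi$ be the $2R$-periodic function that equals $\min(\phi_\beta,3H)$ on $[-R,R]$.

Then $\psi$ is 1-Lipschitz, $0\le\psi\le\phi_\beta$, and

$$\sum_j\mu_j\psi(a+\theta\eta_m^j)\ge h\qquad\text{for all real }a\text{ and }1\le\theta\le\Lambda. \tag{6.4}$$

Indeed, if $\psi$ attains $3H$ on $[a-H,a+H]$, it is at least $H$ throughout that interval. Otherwise it agrees there with a translate of $\phi_\beta$, and Lemma 5.1(2) applies.

*The later blocks.* Let $\nu$ be in block $n\ge1$. For $t_{n-1}\le u<\nu$, let $w_u$ be the sum of $s_q$ over those $q$ for which $X_m^{\nu-q}$ was written at step $u$. Thus $w_u=0$ unless $\ell_u=m$, and the weights depend only on the indices. If blocks $n-1$ and $n$ are regular, no value is held there for more than $2L$ steps. For large $T$ this gives

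$$1-\varepsilon\le F(\omega)\le\sum_uw_u\le1,\qquad\max_uw_u\le2L\max_qs_q=O(T^{-1/2}). \tag{6.5}$$

Put $\Gamma=\lambda c\Lambda^{n-1}$. Whether or not step $u$ is active, define

$$Y_u(t)=\psi\Big(\frac{a_u+\lambda c_u\eta_m^{j_u}}{\Gamma}-t\Big).$$

Given all the indices and the labels before step $u$, its mean is at least $h$, by (6.4).

Call block $i\ge0$ *good* if

$$\sum_{u\text{ in block }i,\ u<\nu}w_u\big(Y_u(t)-h\big)\ge-\varepsilon h/2 \tag{6.6}$$

for every test, every real $t$, and every $\nu\ge t_1$ in block $i$ or $i+1$. This event involves no label after block $i$.

Condition on an index sequence for which the blocks up to $i+1$ are regular, and on the labels before block $i$. By periodicity and the Lipschitz bound, it suffices to verify (6.6), with $\varepsilon h/4$ in place of $\varepsilon h/2$, on a finite set of $t$ independent of $T$ and $i$. By (6.5), $\sum_uw_u^2=O(T^{-1/2})$. The Azuma–Hoeffding inequality bounds each failure probability by $e^{-c'\sqrt T}$, with $c'>0$ fixed. There are $O(T)$ inequalities to verify. So for large $T$, uniformly in $i$, block $i$ is good with conditional probability at least $1-\delta$.

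Suppose that blocks $n-1$ and $n$ are regular and good, and that all steps from $t_{n-1}$ to $\nu-1$ are active. By (6.3), (6.5) and (6.6),

$$\sum_qs_q\phi_\beta(X_m^{\nu-q}-\Gamma t)\ge\Gamma\sum_uw_uY_u(t)\ge\Gamma(1-2\varepsilon)h=c_\nu h$$

for every test and every $t$. So step $\nu$ is active.

By induction, all steps of block $n\ge0$ are active whenever blocks $-1,\dots,n+1$ are regular and blocks $0,\dots,n$ are good. This event has probability at least $(1-\delta)^{2n+4}$.

*The lower bound.* Let $\nu$ be in block $n\ge0$, and fix $m\in\mathcal I$. Whether step $\nu$ is active is determined before $\ell_\nu$ and $j_\nu$ are drawn. By (6.2), (6.3) and parts (1) and (2) of Lemma 5.1,

$$E\|x^{\nu+1}-v\|\ge E|X_m^{\nu+1}-v_m|\ge p_m\zeta\lambda c\,\Lambda^n(1-\delta)^{2n+4}.$$

For large $T$ we have $t_0\le T-1$ and $n\ge\nu/((\omega+2\alpha)T)-2$. Since $(1-\delta)^2\Lambda>1$, the theorem follows. □

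## 7. The threshold for almost sure convergence

Divergence in the mean cannot in general be replaced by almost sure divergence in Theorem 6.1. Consider

$$B=\begin{pmatrix}0&0&2\\0&0&2\\1&-1&0\end{pmatrix}. \tag{7.1}$$

This matrix is irreducible and nilpotent, and $\rho_\kappa(B)\ge\sigma_2(B)\ge\sqrt{b_{13}b_{31}}=\sqrt2$. Suppose that the indices run through $1,2,3,1,2$, each repeated until the earlier values can no longer be read. The first two runs make $x_1=x_2$, the third makes $x_3=0$, and the last two make the error zero for good. With bounded delays this pattern eventually occurs with probability one.

Such accidents can be made unlikely if the delays are allowed to grow slowly. Call a schedule *$\kappa$-biased with sublinear delays* if it satisfies Definition 2.1 with $s$ replaced at step $\nu$ by a deterministic distribution $s^\nu$ supported on $[0,\tau_\nu]$, where $\tau_\nu=o(\nu)$.

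**Theorem 7.1.** *Let $p_\ell=1/N$ for all $\ell$.*

*(1) If $\rho_\kappa(B)<1$, then $x^\nu\to0$ almost surely for every $\kappa$-biased schedule with sublinear delays.*

*(2) Suppose that $\rho_\kappa(B)>1$, that $B$ is irreducible or $\kappa=1$, and that $(I-B)x^0$ has no zero component. For every $\varepsilon>0$ there is a $\kappa$-biased schedule with sublinear delays for which*

$$\operatorname{Prob}\big(\sup_\nu\|x^\nu\|=\infty\big)\ge1-\varepsilon .$$

Example (7.1) shows that $\varepsilon$ cannot in general be zero.

**Proof.** For (1), the estimate (3.1) holds with $s^\nu$ in place of $s$, and $v_\nu=Nu_\nu$. Hence

$$u_{\nu+1}\le\theta'\max_{\nu-\tau_\nu\le t\le\nu}u_t,\qquad\theta'=1-(1-\theta)/N<1 .$$

For large $\nu$ we have $\tau_\nu<\nu$ and $\theta'(\nu+1)^2\le(\nu-\tau_\nu)^2$. Induction gives $u_\nu=O(\nu^{-2})$, so $\sum_\nu\|x^\nu\|^r$ is finite almost surely.

For (2), write $\rho=\rho_\kappa(B)$, and define $e_0$ as in Section 6. Choose schemes $\Sigma_0,\Sigma_1,\dots$ on the same set $\mathcal I$, with gains $\lambda_n\to\rho$ and constants $\zeta_n$. Put $g_n=1$ if $\Sigma_{n+1}=\Sigma_n$, and $g_n=\zeta_n\zeta_{n+1}$ otherwise. By Lemma 5.1(1), spread $c$ for $\Sigma_n$ implies spread $g_nc$ for $\Sigma_{n+1}$.

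By repeating each scheme sufficiently often, we may assume that $\zeta_n^{1/n}\to1$ and $(g_0\cdots g_n)^{1/n}\to1$. Define

$$c_0=\frac{\zeta_0e_0}2,\qquad c_{n+1}=\frac{n+1}{n+2}\,g_n\lambda_nc_n,\qquad\delta_n=\frac{\zeta_n\lambda_nc_n}{n+2}.$$

Then $c_n^{1/n}\to\rho$ and $\delta_n^{1/n}\to\rho$.

*Construction of the schedule.* We divide the steps into generations, using integers $k_n$ to be chosen below. Generation $0$ is one round of $k_0$ steps, all of which read $x^0$. Its *checkpoints* are the times $0$ and $k_0$. Generation $n\ge1$ consists of $k_n$ rounds of $k_n$ steps, and its checkpoints are the ends of these rounds.

Let $Z^n$ be the iterate at a uniformly chosen checkpoint of generation $n$. During generation $n+1$, the reference distribution makes $\nu-q$ uniform on those checkpoints. If the realized distribution of $Z^n$ has spread $c_n$ for $\Sigma_n$, every step uses the reading rule. Otherwise the delays are drawn from the reference distribution.

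Condition on an index sequence in which every round updates every component. Then $Z^0$ takes the values $x^0$ and $Bx^0$, so it has spread $c_0$. Given the earlier generations, the vectors $y$ read in generation $n+1$ are independent and identically distributed. Put $Y^n=By$. For each $m$, the $k_{n+1}$ checkpoint values of $x_m$ are conditionally independent copies of $Y_m^n$.

*A moment bound.* For $\theta>\rho$, choose $r\ge2$ and $U(y)=\sum_md_m|y_m|^r$, with $d_m>0$, such that $\kappa U(By)\le\theta^rU(y)$. Averaging also over the earlier generations, we get

$$EU(Z^{n+1})=EU(Y^n)\le\theta^rEU(Z^n).$$

So $(E|Y_m^n|^2)^{1/2}\le C_\theta\theta^n$, where $C_\theta$ depends neither on the $k_i$ nor on the index sequence. Put $M_n=\inf_{\theta>\rho}C_\theta\theta^n$. Then

$$(E|Y_m^n|^2)^{1/2}\le M_n,\qquad\limsup_{n\to\infty}(M_n/\delta_n)^{1/n}\le1. \tag{7.2}$$

*The sampling error.* Let $G$ be the distribution function of a real random variable $Y$, and let $G_k$ be the empirical distribution function of $k$ independent copies. Then $E|G_k(t)-G(t)|\le\min(k^{-1/2},\,2t^{-2}EY^2)$. Splitting the integral at $|t|=k^{1/4}(EY^2)^{1/2}$ gives

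$$E\int|G_k-G|\,dt\le6k^{-1/4}(EY^2)^{1/2}.$$

The integral bounds the difference between the means of any 1-Lipschitz function under $G_k$ and $G$.

Apply this to each $Y_m^n$, conditionally on the earlier generations, and then average. Outside an event of probability at most

$$6Nk_{n+1}^{-1/4}M_n/\delta_n, \tag{7.3}$$

the means of every $\phi_\beta(\cdot-t)$ under $Z_m^{n+1}$ and $Y_m^n$ differ by at most $\delta_n$.

If $Z^n$ has spread $c_n$, then $Y^n$ has spread $\lambda_nc_n$ by Lemma 5.1. Every test has $h\ge\zeta_n$. So, outside the exceptional event, $Z^{n+1}$ has spread $\frac{n+1}{n+2}\lambda_nc_n$ for $\Sigma_n$, and hence spread $c_{n+1}$ for $\Sigma_{n+1}$.

*The lengths of the generations.* For a large constant $K$, require

$$k_n\ge n+K,\qquad k_{n+1}\ge\big(K(n+1)^2M_n/\delta_n\big)^4 .$$

Then the probabilities (7.3) have sum less than $\varepsilon/2$. The probability that some round misses a component is at most $\sum_nNk_n(1-1/N)^{k_n}$, which is also less than $\varepsilon/2$.

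By (7.2), the logarithm of the required lower bound for $k_n$ is $o(n)$. It therefore has an increasing concave majorant that is $o(n)$. Exponentiating this majorant and rounding up gives admissible $k_n$ with $k_{n+1}/k_n\to1$. The delays in generation $n+1$ are at most $k_n^2+k_{n+1}^2$, which is $o(k_1^2+\dots+k_n^2)$. Thus they are sublinear.

With probability at least $1-\varepsilon$, every $Z^n$ has spread $c_n$. The average of $\|x^\nu\|$ over the checkpoints of generation $n$ is then at least $\zeta_nc_n=\rho^{\,n+o(n)}$, which tends to infinity. □

## 8. Comparison with the classical criteria

Lemma 4.1 identifies $\rho_1(B)<1$ with the weighting condition. We now show that the condition of Chazan and Miranker is reached at finite bias.

**Theorem 8.1.** *Suppose that the rows of $B$ can be divided into $\chi$ classes so that rows in the same class have disjoint supports. Then $\rho_\kappa(B)=\rho(|B|)$ for $\kappa\ge\chi$. This holds in particular for $\kappa\ge N$. It also holds for $\kappa\ge k^2$ if every row and column has at most $k$ non-zero entries.*

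**Proof.** Let $|B|v=\rho v$, where $\rho=\rho(|B|)$ and $v\ge0$ is non-zero. For class $i$, choose a vector $z^i$ with $|z^i|=v$ whose signs agree with those of every row in that class. Then $(Bz^i)_\ell=\rho v_\ell$ for these rows. For every $D$ and $r$,

$$\rho^r\|Dv\|_r^r\le\sum_i\|DBz^i\|_r^r\le\chi\|DBD^{-1}\|_r^r\|Dv\|_r^r .$$

Thus

$$\sigma_r(B)\ge\chi^{-1/r}\rho(|B|). \tag{8.1}$$

With (2.4), this proves the first assertion. We can always take $\chi=N$. In the sparse case each row meets at most $k(k-1)$ others, so greedy coloring gives $\chi\le k^2$. □

For $1\le\kappa\le N$, the criteria are therefore related as follows:

$$\begin{array}{ccccc}
\rho_N(B)<1&\Rightarrow&\rho_\kappa(B)<1&\Rightarrow&\rho_1(B)<1\\
\Updownarrow&&&&\Updownarrow\\
\rho(|B|)<1&&&&B^{\mathrm T}DB<D .
\end{array}$$

As a first example, let $B=aH_N$, where $a>0$ and $H_N$ is a Hadamard matrix. For $r\ge2$,

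$$\|H_Nx\|_r\le\|H_Nx\|_2=\sqrt N\|x\|_2\le N^{1-1/r}\|x\|_r .$$

Together with (8.1), this gives $\sigma_r(B)=aN^{1-1/r}$. Hence

$$\rho_\kappa(B)=a\sqrt{N\min(\kappa,N)},$$

which takes every value between $\rho(B)=a\sqrt N$ and $\rho(|B|)=aN$ as $\kappa$ varies.

The exponents strictly between $2$ and $\infty$ are also needed in (1.3). Start with the $5$ by $5$ matrix $\operatorname{diag}(0.8,\ 0.28H_4)$, whose $\ell^4$ norm is $0.8$. Make it irreducible by putting sufficiently small positive numbers in the off-diagonal blocks. The resulting matrix satisfies

$$\sqrt2\,\sigma_2(B)>1.13,\qquad\rho(|B|)\ge1.12,\qquad2^{1/4}\sigma_4(B)<0.96 .$$

So the iteration converges for every 2-biased schedule whose reference distribution has finite mean, although neither the quadratic estimate nor (1.1) shows this.

## 9. Conclusions

For irreducible matrices, $\rho_\kappa(B)$ plays the role for biased random delays that $\rho(|B|)$ plays for arbitrary delays. At $\kappa=1$ this supplies a converse to Strikwerda's theorem on the weighting condition. For larger $\kappa$ it measures how quickly the benefit of randomness is lost. For sparse matrices, a bias independent of the size of the system already restores the worst case threshold.

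The necessity results concern the whole class of $\kappa$-biased schedules. They do not assert that the weighting condition is necessary for either of the two particular models in [11], or for a given narrow delay distribution. We have not decided the boundary case $\rho_\kappa(B)=1$, and for reducible matrices with $\kappa>1$ we have proved only sufficiency.

## References

[1] H. Avron, A. Druinsky, A. Gupta, Revisiting asynchronous linear solvers: provable convergence rate through randomization, J. ACM 62 (2015), Article 51.

[2] E. Carson, Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605, 2026.

[3] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[4] D. Drasin, D.F. Shea, Pólya peaks and the oscillation of positive functions, Proc. Amer. Math. Soc. 34 (1972) 403–411.

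[5] A. Frommer, D.B. Szyld, On asynchronous iterations, J. Comput. Appl. Math. 123 (2000) 201–216.

[6] N. Haghtalab, T. Roughgarden, A. Shetty, Smoothed analysis with adaptive adversaries, J. ACM 71 (2024).

[7] R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, J. Sci. Comput. 76 (2018) 299–326.

[8] A. Hayat, J. Li, Z. Zhou, Boundary stability of nonlinear hyperbolic systems in different norms, preprint, https://cermics.enpc.fr/~hayata/Dissipative_rho_p.pdf.

[9] J.S. Shamma, Robust stability with time-varying structured uncertainty, IEEE Trans. Automat. Control 39 (1994) 714–724.

[10] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423–439.

[11] J.C. Strikwerda, A probabilistic analysis of asynchronous iteration, Linear Algebra Appl. 349 (2002) 125–154.

[12] X. Wu, C. Liu, S. Magnússon, M. Johansson, Delay-agnostic asynchronous coordinate update algorithm, arXiv:2305.08535, 2023.

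[13] P.M. Young, M.A. Dahleh, Robust $\ell_p$ stability and performance, Systems Control Lett. 26 (1995) 305–312.
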